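# A Short Analysis of a 0.8-Approximation Algorithm for Max-Vertex Cover$_k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-Vertex Cover$_k$ asks for $k$ vertices of a graph with nonnegative edge weights that cover as much weight as possible. Feige and Langberg proved that randomized polynomial time algorithms achieve a ratio above $0.8$ when $k\ge n/2$ or the graph has a vertex cover of size $k$, and a ratio of $3/4+\varepsilon$ for all $k$. We obtain all three statements from one algorithm, whose ratio is $0.803$ for every $k$. Beyond the Goemans–Williamson hyperplane bound, the analysis consists of three short elementary lemmas, which are proved in full and can be checked by hand. Better ratios are known through heavier methods; the contribution here is the simpler proof.

## 1 Introduction

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$ with edge weights $w_{ij}\ge0$, and let $1\le k\le n$ be an integer. In the Max-Vertex Cover$_k$ (Max-VC$_k$) problem one seeks a set of exactly $k$ vertices that maximizes the weight of the edges it *covers*, that is, the edges with an endpoint in the set. A randomized algorithm has *approximation ratio* $\alpha$ if, on every instance, its output covers at least $\alpha$ times the optimal weight with high probability.

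Linear programming gives a ratio of $3/4$ [AS04]. The worst case is an edge whose endpoints both have fractional value $1/2$. To do better, one wants to select exactly one of these endpoints, which is a Max-Cut task. Semidefinite programming finds a good cut, but the sides of this cut may have the wrong sizes.

We use the cut only as a direction in which to move the fractional solution. Values go up on one side and down on the other, at rates that keep their sum equal to $k$. We may move forwards or backwards along this direction. A weighted average of the two outcomes gives a lower bound that does not depend on how unbalanced the cut is. The analysis can then proceed one edge at a time, and the ratio $k/n$ never appears in it.

### 1.1 Previous work and our results

Feige and Langberg [FL01] study four partitioning problems. Their main theorem (Theorem 2.2 there) concerns Max-VC$_k$, and gives randomized polynomial time algorithms with the following ratios:

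- **(a)** above $0.8$, if $k\ge n/2$;
- **(b)** above $0.8$, if $k$ is at least the size of a minimum vertex cover of $G$;
- **(c)** at least $3/4+\varepsilon$ for all $k$, where $\varepsilon>0$ is a universal constant.

Their proof of (a) rests on two computer assisted estimates for the rotated hyperplane rounding of [FG95]. Following [FJ97], it selects a sample that maximizes a combination of weight and size, repairs the size greedily, and optimizes the parameters. Part (b) adds the Nemhauser–Trotter theorem [NT75]. Part (c) chooses between this rounding and the linear programming rounding according to a classification of the edges, and yields $\varepsilon=0.00004$.

Improved ratios for certain ranges of $k/n$ appear in [HZ02, HYZZ02]. Manurangsi [Man19] obtained $0.92$ for all $k$, which also implies (a)–(c). His proof reduces to instances with $n=O(k)$ and then invokes the algorithm of Raghavendra and Tan [RT12]. That algorithm uses the Lasserre hierarchy, a conditioning argument that reduces correlations, and a Gaussian rounding whose ratio is evaluated numerically (see also [AuS19]).

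| Source | Ratio | Range | Main tools |
|---|---|---|---|
| [AS04] | $3/4$ | all $k$ | LP, pipage rounding |
| [FL01] | $>0.8$ | cases (a), (b) | SDP, computer assisted estimates, size repair, [NT75] |
| [FL01] | $3/4+\varepsilon$ | all $k$ | the method of (a) combined with [AS04] |
| [Man19] | $0.92$ | all $k$ | kernel, Lasserre hierarchy, numerical estimates |
| This paper | $0.803$ | all $k$ | SDP, plain hyperplane, pipage rounding |

*Table 1: Approximation ratios for Max-VC$_k$.*

We prove the ratio $0.803$ for all $k$, which gives (a), (b) and (c) at once. We quote only two standard facts from [GW95]: semidefinite programs of the Max-Cut type can be solved to any desired precision, and the random hyperplane satisfies inequality (1) below.

Several ideas are borrowed. Lemma 2.1 is the pipage rounding of Ageev and Sviridenko [AS04], which [FL01] already apply to a semidefinite solution. Bounding one variable by both a linear and a vector expression comes from the Max-SAT relaxation of [GW95]. Centering the rounding at the fractional values is in the spirit of [RT12]. Averaging two corrections of an unbalanced solution is related to bi-point rounding [JV01] and to the $8/9$-approximation for bipartite graphs [CMPS17]. To the best of our knowledge, the fixing lemma (Lemma 2.3) and the analysis based on it are new.

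### 1.2 Structure

Section 2.1 reviews pipage rounding, with a proof. Section 2.2 contains the algorithm and its analysis. Section 3 has concluding remarks.

## 2 Max-Vertex Cover$_k$

We write $w(U)$ for the weight covered by $U\subseteq V$, and $Opt(G)$ for the maximum of $w(U)$ over sets of size $k$. Sums indexed by $ij$ range over the edges of $G$. The fractional solutions and their values are given by

$$P_k=\Big\{x\in[0,1]^n:\ \sum_i x_i=k\Big\},\qquad F(x)=\sum_{ij}w_{ij}\big(1-(1-x_i)(1-x_j)\big).$$

If $x$ is the indicator vector of $U$, then $F(x)=w(U)$.

### 2.1 Rounding a fractional solution

**Lemma 2.1 ([AS04])** *Given $x\in P_k$, one can find in polynomial time a set $U$ of size $k$ with $w(U)\ge F(x)$.*

**Proof:** If $x$ is not integral, it has two fractional coordinates $x_i,x_j$, because $k$ is an integer. Replace them by $x_i+\tau$ and $x_j-\tau$. As a function of $\tau$, the value $F$ is a polynomial of degree at most two. The coefficient of $\tau^2$ is $w_{ij}$, or zero if $ij$ is not an edge, so this function is convex. Hence one endpoint of the feasible interval for $\tau$ is at least as good as $\tau=0$. At that endpoint one more coordinate is integral. Repeat at most $n$ times. ■

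### 2.2 An approximation algorithm based on semidefinite programming

**Theorem 2.2** *There is a randomized polynomial time algorithm that, for every graph $G$ with nonnegative edge weights and every $1\le k\le n$, returns a set $U$ of exactly $k$ vertices such that $w(U)\ge0.803\,Opt(G)$ with probability at least $1-e^{-n}$.*

**The semidefinite relaxation:** We add unit vectors $v_1,\dots,v_n\in R^n$ to the usual linear relaxation.

$$
(SDP)\qquad
\begin{array}{ll}
\text{Maximize} & \sum_{ij}w_{ij}z_{ij}\\[2pt]
\text{subject to:} & x\in P_k,\\[2pt]
& 0\le z_{ij}\le\min(1,\ x_i+x_j)\quad\text{for all } ij\in E,\\[2pt]
& 2z_{ij}\le x_i+x_j+\frac{1-v_i\cdot v_j}{2}\quad\text{for all } ij\in E.
\end{array}
$$

Given a set $U$ of size $k$, let $x$ be its indicator vector, let $v_i=(2x_i-1,0,\dots,0)$, and let $z_{ij}$ indicate whether $U$ covers $ij$. This solution is feasible, with equality in the last constraint. So the value of $(SDP)$ is at least $Opt(G)$.

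**The rounding technique:** Choose a uniformly random unit vector $h$ and set $\sigma_i=\operatorname{sgn}(v_i\cdot h)\in\{-1,1\}$. Goemans and Williamson [GW95] show that for any unit vectors $v_i,v_j$,

$$\Pr(\sigma_i\ne\sigma_j)=\frac{\arccos(v_i\cdot v_j)}{\pi}\ \ge\ 0.878\cdot\frac{1-v_i\cdot v_j}{2}.\tag{1}$$

Since $0.878>7/8$, every feasible solution of $(SDP)$ satisfies

$$\Pr(\sigma_i\ne\sigma_j)\ \ge\ \tfrac78\,(2z_{ij}-x_i-x_j).\tag{2}$$

For $a\in[0,1]$ define

$$s(a)=\min(a,1-a),\qquad r(a)=\max(0,1-2a).$$

Thus $s(a)$ is the distance that $a$ can move in both directions within $[0,1]$, and $1-a=s(a)+r(a)$. We abbreviate $s_i=s(x_i)$ and $r_i=r(x_i)$.

**Algorithm $A$:**

1. Solve $(SDP)$, obtaining $x$, $z$ and $v_1,\dots,v_n$.
2. Draw the signs $\sigma_i$ as above. If $\sum_i s_i\sigma_i>0$, reverse all of them.
3. Choose $c\in[0,\frac12]$ so that the numbers $\delta_i=c+(1-c)\sigma_i$ satisfy $\sum_i s_i\delta_i=0$. Define $x^+$ and $x^-$ by $x_i^\pm=x_i\pm s_i\delta_i$.
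4. Apply Lemma 2.1 to whichever of $x,x^+,x^-$ has the largest value of $F$.

The number $c$ in step 3 exists because $\sum_i s_i\delta_i$ is affine in $c$, is at most $0$ at $c=0$, and is at least $0$ at $c=\frac12$. Each $\delta_i$ equals $1$ or $2c-1$, so $|\delta_i|\le1$. Therefore $x^+$ and $x^-$ lie in $P_k$.

**Analysis:** To an edge whose endpoints have values $a,b$ and are separated with probability $t$, we assign the quantity

$$g(a,b,t)=1-(1-a)(1-b)+\Big(t-\frac12\Big)s(a)s(b)-\frac{s(a)r(b)+s(b)r(a)}{8}.$$

The first lemma below shows that the algorithm collects the weighted sum of these quantities. The second compares each of them with $z_{ij}$.

**Lemma 2.3 (Fixing lemma)** *Fix any outcome of step 2. Let $t_{ij}=1$ if $\sigma_i\ne\sigma_j$, and $t_{ij}=0$ otherwise. Then*

$$\max\big(F(x),F(x^+),F(x^-)\big)\ \ge\ \sum_{ij}w_{ij}\,g(x_i,x_j,t_{ij}).$$

**Proof:** Let

$$M=\sum_{ij}w_{ij}s_is_j,\qquad Q=-\sum_{ij}w_{ij}s_is_j\sigma_i\sigma_j,\qquad L=\sum_{ij}w_{ij}(s_ir_j+s_jr_i).$$

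Since $t_{ij}-\frac12=-\frac12\sigma_i\sigma_j$, the right hand side of the lemma is $F(x)+Q/2-L/8$. If $Q\le0$, this is at most $F(x)$. So assume $Q>0$.

Average the values at $x^+$ and $x^-$ with weights $\frac{1+c}2$ and $\frac{1-c}2$. Expanding $F$ and substituting $1-x_i=s_i+r_i$ gives

$$
\begin{aligned}
&\tfrac{1+c}2F(x^+)+\tfrac{1-c}2F(x^-)-F(x)\\
&\qquad=\sum_{ij}w_{ij}\Big[c\,s_i\delta_i(1-x_j)+c\,s_j\delta_j(1-x_i)-s_is_j\delta_i\delta_j\Big]\\
&\qquad=\sum_{ij}w_{ij}\Big[s_is_j\,(c\delta_i+c\delta_j-\delta_i\delta_j)+c\delta_i\,s_ir_j+c\delta_j\,s_jr_i\Big].
\end{aligned}
$$

By the definition of $\delta_i$,

$$c\delta_i+c\delta_j-\delta_i\delta_j=c^2-(\delta_i-c)(\delta_j-c)=c^2-(1-c)^2\sigma_i\sigma_j,$$

and $c\delta_i\ge c(2c-1)\ge-\frac18$. The sum is therefore at least $c^2M+(1-c)^2Q-L/8$. As $M\ge Q>0$ and $c^2+(1-c)^2\ge\frac12$, this is at least $Q/2-L/8$. ■

**Lemma 2.4** *Let $a,b\in[0,1]$, $z\le\min(1,a+b)$ and $t\ge\frac78(2z-a-b)$. Then $g(a,b,t)\ge\frac{45}{56}z$.*

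**Proof:** Put $u=a+b$, and assume by symmetry that $a\le b$. Since $g$ is nondecreasing in $t$, we may take $t=\frac78(2z-u)$. Then $g-\frac{45}{56}z$ is affine in $z$, with slope $\frac74s(a)s(b)-\frac{45}{56}<0$. So it suffices to treat

$$z=\min(1,u),\qquad t=\tfrac78\min(u,2-u).$$

From now on $z$ and $t$ are these functions of $a$ and $b$. Note that when $b\ge\frac12$ we have $r(b)=0$ and $s(b)=1-b$, so that

$$g=1-(1-b)B,\qquad\text{where } B=1-a+\big(\tfrac12-t\big)s(a)+\tfrac18r(a).\tag{3}$$

The first two cases below are quadratic inequalities, and the other two reduce to them.

*Case 1: $b\le\frac12$.* Here $z=u$, $t=\frac78u$, $s(a)s(b)=ab$ and $s(a)r(b)+s(b)r(a)=u-4ab$. Using $ab\le u^2/4$ and $u(1-\frac78u)\le\frac27$, we get

$$g=\tfrac78u-ab\big(1-\tfrac78u\big)\ \ge\ \big(\tfrac78-\tfrac1{14}\big)u=\tfrac{45}{56}z.$$

*Case 2: $u=1$.* Here $a\le\frac12\le b$, $z=1$ and $t=\frac78$. By (3),

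$$g=1-\frac{a(9-13a)}8\ \ge\ 1-\frac{81}{416}\ >\ \frac{45}{56}.$$

*Case 3: $b>\frac12$ and $u<1$.* Fix $a$ and let $b$ range over $[\frac12,1-a]$. On this interval $1-b$ and $B$ are nonincreasing affine functions of $b$, so their product is convex. By (3), $g-\frac{45}{56}(a+b)$ is concave in $b$. It is nonnegative at the two endpoints by Cases 1 and 2, and hence on the whole interval.

*Case 4: $u>1$.* Here $b>\frac12$. Fix $b$ and let $a$ range over $[1-b,b]$. Then $z=1$ and $t=\frac78(2-a-b)\in[0,1]$. The function $B$ is continuous in $a$, and for $a\ne\frac12$,

$$\frac{dB}{da}=-1+\big(\tfrac12-t\big)s'(a)+\tfrac78s(a)+\tfrac18r'(a)\ \le\ -1+\tfrac12+\tfrac7{16}\ <\ 0.$$

By (3), $g$ is smallest at $a=1-b$, which is Case 2. ■

**Proof of Theorem 2.2:** Let $U$ be the output of Algorithm $A$; it has size $k$. Apply Lemmas 2.1 and 2.3 and take expectations, using that $g$ is affine in $t$. Then apply (2) and Lemma 2.4 to each edge. This gives

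$$E[w(U)]\ \ge\ \sum_{ij}w_{ij}\,g\big(x_i,x_j,\Pr(\sigma_i\ne\sigma_j)\big)\ \ge\ \frac{45}{56}\sum_{ij}w_{ij}z_{ij}.$$

This bound holds for every feasible solution of $(SDP)$. For an optimal solution it is at least $\frac{45}{56}Opt(G)$.

As in [GW95], solving the relaxation and drawing the hyperplane with finite precision takes polynomial time and loses at most $\eta\sum_{ij}w_{ij}$, for any prescribed inverse polynomial $\eta$. Since $\sum_{ij}w_{ij}\le n\,Opt(G)$ and $\frac{45}{56}>0.80357$, we may ensure that $E[w(U)]\ge0.8035\,Opt(G)$.

Finally, $w(U)\le Opt(G)$ always holds. Hence a single run achieves $w(U)\ge0.803\,Opt(G)$ with probability at least $0.0005$. The best of $2000n$ independent runs does so with probability at least $1-e^{-n}$. ■

## 3 Summary and concluding remarks

Theorem 2.2 contains parts (a) and (b) of the theorem of Feige and Langberg, and it gives part (c) with $\varepsilon=0.053$.

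The proof is short because every fractional solution that the algorithm constructs has size exactly $k$. Lemma 2.3 holds for an arbitrary cut, so no estimate is needed for the mean or the variance of the size of a random set. The vectors enter the analysis only through (2).

We chose the constants to keep the calculations short, and the argument does not reach the ratio $0.92$ of [Man19]. We make no claim about the three other problems studied in [FL01].

## References

[AS04] A.A. Ageev, M.I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization 8, 2004.* Preliminary version in *IPCO 1999.*

[AuS19] P. Austrin, A. Stanković. Global cardinality constraints make approximating some Max-2-CSPs harder. *APPROX 2019.* arXiv:1907.04165.

[CMPS17] B. Caskurlu, V. Mkrtchyan, O. Parekh, K. Subramani. Partial vertex cover and budgeted maximum coverage in bipartite graphs. *SIAM Journal on Discrete Mathematics 31(3), 2017.*

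[FG95] U. Feige, M.X. Goemans. Approximating the value of two prover proof systems, with applications to MAX 2SAT and MAX DICUT. *3rd Israel Symposium on Theory of Computing and Systems, p. 182–189, 1995.*

[FJ97] A. Frieze, M. Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. *Algorithmica 18, p. 67–81, 1997.*

[FL01] U. Feige, M. Langberg. Approximation algorithms for maximization problems arising in graph partitioning. *Journal of Algorithms 41, p. 174–211, 2001.*

[GW95] M.X. Goemans, D.P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM 42, p. 1115–1145, 1995.*

[HYZZ02] Q. Han, Y. Ye, H. Zhang, J. Zhang. On approximation of max-vertex-cover. *European Journal of Operational Research 143, 2002.*

[HZ02] E. Halperin, U. Zwick. A unified framework for obtaining improved approximation algorithms for maximum graph bisection problems. *Random Structures and Algorithms 20, 2002.*

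[JV01] K. Jain, V.V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM 48, 2001.*

[Man19] P. Manurangsi. A note on Max $k$-Vertex Cover: faster FPT-AS, smaller approximate kernel and improved approximation. *2nd Symposium on Simplicity in Algorithms, p. 15:1–15:21, 2019.* arXiv:1810.03792.

[NT75] G.L. Nemhauser, L.E. Trotter. Vertex packings: structural properties and algorithms. *Mathematical Programming 8, p. 232–248, 1975.*

[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA 2012.* arXiv:1110.1064.
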